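\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\conv}{conv}

\title{Beyond Edge-Triangle Agreement: Parallel Multicut Message Passing\\
with a Polynomial Rate and an Optimal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parallel message passing for the triangle relaxation of the multicut problem. Abbas and Swoboda showed that the scheme in their GPU solver RAMA converges to edge-triangle agreement, a necessary condition for dual optimality, but gave no rate. We improve this theorem in three steps:
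(1) We prove an explicit rate for the unchanged scheme.
(2) We show that this scheme needs exponentially many passes already on one conflicted cycle with unit costs.
(3) We give a deterministic parallel scheme with the same work per pass, up to a constant factor, whose outputs converge to an optimal dual solution.

For $m$ edges with costs $c$ and $\kappa=\|c\|_1/\eps$, the new scheme reaches tolerance $\eps$ within $O(\min\{m^{3/2}\kappa,\kappa^4\})$ passes. It does so in a stronger sense than arc-consistency: the $\eps$-optimal local solutions support an exactly feasible point of the relaxation. The bound contains no condition number.
\end{abstract}

\section{Introduction}

The multicut problem~\cite{chopra}, or correlation clustering~\cite{bansal}, asks for a partition of a graph that minimizes the cost of the edges between clusters. It is NP-hard, and solutions are judged against lower bounds from linear relaxations. On large instances these relaxations are treated by passing messages between edge and triangle subproblems~\cite{swoboda}. Abbas and Swoboda~\cite{rama} designed a fully parallel scheme of this kind for their solver RAMA.

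Their convergence theorem says that the \emph{tolerance} of the iterates tends to zero. The tolerance is the suboptimality that must be allowed in each subproblem before the subproblems become arc-consistent. It matters because RAMA contracts edges according to their reparametrized costs. The theorem leaves open how many passes are needed. Nor does it provide an optimal limit, since agreement is only necessary for optimality. Rates for the objective value do not settle the first question, as the tolerance can be $1$ while the bound is exponentially close to the optimum (Proposition~\ref{prop:gap}).

Our contributions are as follows.
\begin{description}
\item[\textit{Rate:} The Unchanged Scheme.] The tolerances of the RAMA iterates are summable, with an explicit bound. The number of passes with tolerance above $\eps$ is bounded in terms of $\|c\|_1/\eps$ and the number of triangles per edge alone (Theorem~\ref{thm:rama}).
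\item[\textit{Lower Bound:} One Cycle.] The exponential constant in this rate cannot be removed (Proposition~\ref{prop:cycle}).
\item[\textit{Algorithm:} Proximal Message Passing.] Our main result, Theorem~\ref{thm:main}, replaces arc-consistency by a condition that characterizes optimality, reaches it in polynomially many passes, and gives convergence to a single optimal point.
\end{description}

\section{Related Work}

\paragraph{Dual block coordinate ascent:}
Asymptotic local consistency is known for TRW-S~\cite{kolmogorov}, diffusion (see~\cite{savchynskyy}), MPLP++~\cite{tourani}, RAMA~\cite{rama} and methods obeying the relative interior rule~\cite{werner}. The strongest result we know is by Vor\'a\v{c}ek and Werner~\cite{voracek}. They prove that max-sum diffusion and pairwise max-marginal averaging converge to a fixed point, and that the updates fall below $\eps$ within $O(1/\eps)$ sweeps. Their constant is exponential in the instance size, the fixed point need not be optimal, and the RAMA update is not among those they treat.

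\paragraph{Globally convergent methods:}
Smoothed message passing has polynomial rates for the objective value~\cite{meshi,lee}. Restarted first-order methods converge linearly, at rates governed by Hoffman constants or circuit imbalances~\cite{applegate,cole}. Interior point methods solve the relaxation in polynomial time, but use global linear systems.

\paragraph{Techniques we build on:}
The proximal point method~\cite{rockafellar} was used for message passing in~\cite{ravikumar}. The idea of increasing the regularization geometrically to obtain a nearly stationary point is Allen-Zhu's~\cite{allenzhu}, and was extended to nonsmooth functions in~\cite{davis}. There the regularizers accumulate and the errors of the stages are added. We keep only the latest regularizer and add the squared errors. Our inner loop is the accelerated method of~\cite{auslender,tseng}, applied to a dual as in~\cite{beck}. Rounding by subdeterminant bounds is classical~\cite{schrijver}. The proof of Theorem~\ref{thm:rama} makes the shrinking-set argument of~\cite{kolmogorov,tourani,rama} quantitative.

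\section{Method}

Let $G=(V,E)$ be a simple graph with costs $c\in\R^E$, and let $T$ be a set of triangles of $G$, each viewed as a set of three edges. Let $d_e$ be the number of triangles containing $e$. Edges with $d_e=0$ exchange no messages, so we assume $d_e\geq1$. We write
\[
m=|E|,\qquad \Delta=\max_e d_e,\qquad C=\|c\|_1>0,\qquad o=(\tfrac12,\dots,\tfrac12).
\]
The restriction of $y\in\R^E$ to $t\in T$ is $y_t$. The multicuts of a triangle are
\[
\M=\{(0,0,0),(1,1,0),(1,0,1),(0,1,1),(1,1,1)\}.
\]
Let $B$ be the $3\times3$ matrix with $-1$ on the diagonal and $1$ elsewhere, so that $\conv\M=\{x\in[0,1]^3:Bx\geq0\}$. Define $A$ by $(Ay)_t=By_t$. The relaxation is
\[
\OPT=\min_{y\in P}\la c,y\ra,\qquad P=\{y\in[0,1]^E:Ay\geq0\}.
\]
All proofs are in the Appendix.

\subsection{Lagrange Relaxation \& Agreement}

Multipliers $\lambda=(\lambda_{t,e})_{t\in T,e\in t}$ define the reparametrized costs $c^\lambda_e=c_e+\sum_{t\ni e}\lambda_{t,e}$ and $c^\lambda_t=-\lambda_t$, and the lower bound
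\[
\LB(\lambda)=\sum_{e\in E}\min(0,c_e^\lambda)+\sum_{t\in T}\min_{x\in\M}\la c_t^\lambda,x\ra .
\]
By LP duality, $\max_\lambda\LB(\lambda)=\OPT$. The \emph{slacks} of $l\in\{0,1\}$ and $x\in\M$ are
\[
h_e(l)=c^\lambda_e l-\min(0,c^\lambda_e),\qquad
h_t(x)=\la c^\lambda_t,x\ra-\min_{x'\in\M}\la c^\lambda_t,x'\ra .
\]
Let $\OO^\eps_e(\lambda)$ and $\OO^\eps_t(\lambda)$ be the sets of local solutions with slack at most $\eps$, and let $\Pi_e$ be the projection onto coordinate $e$.

\begin{definition}[Tolerance~\cite{rama}]
$\tol(\lambda)$ is the least $\eps$ for which there are non-empty sets $\xi_e\subseteq\OO^\eps_e(\lambda)$ and $\xi_t\subseteq\OO^\eps_t(\lambda)$ with $\Pi_e(\xi_t)=\xi_e$ whenever $e\in t\in T$.
\end{definition}

Edge-triangle agreement means $\tol(\lambda)=0$. It asks neighbouring subproblems to use the same labels. We also ask them to use these labels with the same probabilities.

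\begin{definition}[Fractional Tolerance]
$\tol^*(\lambda)$ is the least $\eps$ for which there is a $y\in P$ with $y_e\in\conv\OO_e^\eps(\lambda)$ for all $e\in E$ and $y_t\in\conv\OO_t^\eps(\lambda)$ for all $t\in T$.
\end{definition}

\begin{lemma}\label{lem:tol}
Every $\lambda$ satisfies $\tol(\lambda)\leq\tol^*(\lambda)$ and $\OPT-\LB(\lambda)\leq(m+|T|)\tol^*(\lambda)$. Moreover, $\tol^*(\lambda)=0$ if and only if $\lambda$ maximizes $\LB$.
\end{lemma}

\subsection{Min-Marginal Message Passing}

The min-marginal of triangle $t$ at edge $e$ is
\[
\mu_{t\to e}=\min_{x\in\M:\,x_e=1}h_t(x)-\min_{x\in\M:\,x_e=0}h_t(x).
\]
Algorithm~\ref{alg:rama} restates one pass of the scheme of~\cite{rama}. We write $\lambda^k$ for the multipliers after $k$ passes from $\lambda^0=0$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{RAMA-Pass}~\cite{rama}}\label{alg:rama}
\For{$e\in E$ in parallel}{
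  subtract $c_e^\lambda/d_e$ simultaneously from all $\lambda_{t,e}$ with $t\ni e$\;}
\For{$t=\{ij,ik,jk\}\in T$ in parallel}{
  \For{$(e,\omega)=(ij,\frac13),(ik,\frac12),(jk,1),(ij,\frac12),(ik,1),(ij,1)$ in this order}{
    $\lambda_{t,e}\gets\lambda_{t,e}+\omega\,\mu_{t\to e}$\;}}
\end{algorithm}

The theorem of~\cite{rama} is that $\tol(\lambda^k)\to0$. We strengthen it without changing the algorithm.

\begin{theorem}\label{thm:rama}
The iterates of Algorithm~\ref{alg:rama} satisfy:
\begin{enumerate}
\item[(a)] $\sum_{k\geq0}\tol(\lambda^k)\leq(3\Delta)^{m+4}\,C/2$.
\item[(b)] For $\eps>0$ and $\kappa=C/\eps$, at most $(3\Delta)^{\min\{m,41\kappa^2\}+4}\,\kappa/2$ indices $k$ have $\tol(\lambda^k)>\eps$.
\end{enumerate}
\end{theorem}

\subsection{Proximal Message Passing}

In the new scheme each triangle stores multipliers $s_t\in\R^3_{\geq0}$ for its three inequalities, and each edge stores a \emph{center} $z_e\in[0,1]$. As in Algorithm~\ref{alg:rama}, an edge divides its reduced cost by $d_e$. It then moves from its center by this share times a step size $\tau$, and sends the result
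\begin{equation}\label{eq:y}
y(s)_e=\operatorname{clip}_{[0,1]}\Big(z_e-\frac{\tau}{d_e}\Big(c_e-\sum_{t\ni e}(Bs_t)_e\Big)\Big)
\end{equation}
to its triangles. These raise the multipliers of violated inequalities and lower the others. A \emph{pass} is one parallel evaluation of~\eqref{eq:y} with the accompanying local updates, and takes $O(|T|)$ arithmetic operations.

Algorithm~\ref{alg:prox} groups passes into \emph{stages}, after which the centers move and $\tau$ is halved. Stages are grouped into \emph{rounds}, after which the target accuracy $\rho$ is halved. The only global data are $m$ and $C$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\texttt{Proximal-Message-Passing}}\label{alg:prox}
$s\gets0$\;
\For{round $i=0,1,2,\dots$}{
  $\rho\gets2^{-i}C$,\quad $N\gets\min\{m,\lceil545\,C^2/\rho^2\rceil\}$,\quad $K\gets\lceil150\sqrt N\,C/\rho\rceil$\;
  $z\gets o$,\quad $\tau\gets\min\{m,C/\rho\}/\rho$\;
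  \For{stage $j=1,\dots,N$}{
    $v\gets s$\;
    \For{$k=1,\dots,K$, with $\alpha=2/(k+1)$}{
      $y\gets y((1-\alpha)s+\alpha v)$ \tcp*{all edges in parallel}
      $v_t\gets\max\{0,\,v_t-By_t/(4\tau\alpha)\}$ \tcp*{all triangles in parallel}
      $s\gets(1-\alpha)s+\alpha v$\;}
    $y\gets y(s)$,\quad $w\gets(z-y)/\tau$,\quad $z\gets y$,\quad $\tau\gets\tau/2$\;}
  output $\lambda^{(i)}$ with $\lambda^{(i)}_t=-Bs_t-w_t$\;}
\end{algorithm}

\paragraph{Convergence of Message Passing.}
Halving $\tau$ halves our bound on the error in complementary slackness, while the number of passes per stage stays fixed. The price is a perturbation $w$ of the costs, which remains of order $\rho$. After $N$ stages the error is too small to be caused by a true inconsistency among the inequalities with large multipliers.

\begin{theorem}\label{thm:main}
For every instance, the outputs of Algorithm~\ref{alg:prox} satisfy:
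\begin{enumerate}
\item[(a)] $\tol(\lambda^{(i)})\leq\tol^*(\lambda^{(i)})\leq6\cdot2^{-i}C$.
\item[(b)] For $0<\eps\leq C$ and $\kappa=C/\eps$, an output with $\tol^*\leq\eps$ is produced within
\[
O\big(\min\{m^{3/2}\kappa,\ \kappa^4\}\big)
\]
passes, and all later outputs have this property too. The implied constant is absolute.
\item[(c)] The sequence $\lambda^{(i)}$ converges to a maximizer of $\LB$.
\end{enumerate}
\end{theorem}

\section{Hard Instances}

\paragraph{Instances}
The first family is a single conflicted cycle, triangulated from one vertex by chords of cost zero. The second separates tolerance from objective value. Both have costs in $\{-1,0,1\}$.

\begin{proposition}\label{prop:cycle}
For every $\ell\geq1$ there is a triangulated cycle with $m=4\ell+1$ and $\Delta=2$ on which Algorithm~\ref{alg:rama} has $\tol(\lambda^k)\geq1/6$ for all $k\leq2^{\ell-1}$.
\end{proposition}

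\begin{proposition}\label{prop:gap}
There are instances with $m\to\infty$, $\tol(0)=1$ and $\OPT-\LB(0)\leq2^{-\Omega(m)}$.
\end{proposition}

\paragraph{Discussion}
For costs in $[-1,1]$ and $\Delta=2$, Theorem~\ref{thm:rama} and Proposition~\ref{prop:cycle} show that Algorithm~\ref{alg:rama} needs $2^{\Theta(m)}$ passes in the worst case to reach tolerance $1/7$. Algorithm~\ref{alg:prox} needs $O(m^{5/2})$. By Proposition~\ref{prop:gap}, a polynomially small gap in the objective would not imply this. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Accuracy measure & Passes & Converges to\\
\midrule
\cite{rama} & $\tol$ & no bound & agreement\\
\cite{voracek} & size of the updates & $O(1/\eps)$, exponential constant & a fixed point\\
Theorem~\ref{thm:rama} & $\tol$ & $(3\Delta)^{O(\min\{m,\kappa^2\})}\,\kappa$ & agreement\\
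Theorem~\ref{thm:main} & $\tol^*$ & $O(\min\{m,\kappa^2\}^{3/2}\,\kappa)$ & an optimal point\\
\bottomrule
\end{tabular}
\caption{Guarantees for accuracy $\eps$, with $\kappa=\|c\|_1/\eps\geq1$.}\label{tab}
\end{table}

\section{Conclusion}

We have bounded the convergence time of the RAMA scheme from above and below, and shown that another parallel scheme reaches a stronger form of agreement in polynomially many passes and converges to the dual optimum.

Some limitations remain. Every output of Algorithm~\ref{alg:prox} gives a valid lower bound, but these bounds need not increase monotonically. We assume exact arithmetic, which matters because $\tau$ shrinks by a factor $2^N$ in a round. The size-independent bounds are mainly of interest when few edges carry much of the total cost. We have not optimized constants or run experiments, and we leave open whether the multipliers of Algorithm~\ref{alg:rama} converge.

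\section{Appendix}

For $U\subseteq V$, let $E[U]$ be the set of edges with both ends in $U$. A triangle that is not contained in $E[U]$ has at most one edge in $E[U]$.

\subsection{Proof of Lemma~\ref{lem:tol}}

Extend the slacks affinely. The multipliers cancel, so for all $y\in\R^E$
\begin{equation}\label{eq:sum}
\la c,y\ra-\LB(\lambda)=\sum_eh_e(y_e)+\sum_th_t(y_t).
\end{equation}
Let $y$ attain $\eps=\tol^*(\lambda)$. Write each $y_e$ and $y_t$ as a convex combination of $\eps$-optimal local solutions, and let $\xi_e$ and $\xi_t$ be the supports. For $e\in t$, both $\xi_e$ and $\Pi_e(\xi_t)$ equal $\{0\}$ if $y_e=0$, $\{1\}$ if $y_e=1$, and $\{0,1\}$ otherwise. Hence $\tol(\lambda)\leq\eps$.

Every term on the right of~\eqref{eq:sum} is at most $\eps$. This bounds the gap, and shows that $\eps=0$ implies optimality. Conversely, if $\lambda$ and $y\in P$ are optimal, all these non-negative terms vanish, so $\tol^*(\lambda)=0$. \qed

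\subsection{Proof of Theorem~\ref{thm:rama}}

Let $h^k$ denote the slacks of $\lambda^k$, and put
\[
\Gamma_k=\LB(\lambda^{k+1})-\LB(\lambda^k),\qquad
F_t^k(x)=h_t^k(x)+\sum_{e\in t}\frac{h_e^k(x_e)}{d_e},\qquad \beta=3\Delta .
\]

\begin{lemma}\label{lem:pass}
For all $k$, all $x\in\M$ and all triangles $t,t'$ containing an edge $e$, possibly with $t=t'$:
\begin{enumerate}
\item[(i)] $0\leq\min_{\M}F_t^k\leq\Gamma_k$,
\item[(ii)] $F_t^k(x)\leq\Delta F_t^{k+1}(x)+\Gamma_k$,
\item[(iii)] $\min\{F_{t'}^k(x'):x'\in\M,\ x'_e=x_e\}\leq\beta F_t^{k+1}(x)+3\Gamma_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_t=\min_\M F^k_t\geq0$. After the first loop of Algorithm~\ref{alg:rama}, all edge costs are zero and $t$ has slack $F^k_t-a_t$.

Consider an update $(e,\omega)$ of a triangle with current slack $h$, and let $\hat h(l)=\min_{x_e=l}h(x)$. Up to additive constants, the update moves the function $\omega\hat h(x_e)$ from the triangle to the edge. The remainder $h(x)-\omega\hat h(x_e)$ lies between $(1-\omega)h(x)$ and $h(x)$. It therefore has minimum zero and is the new slack.

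Let $\nu_{t,e}\geq0$ be the sum of the functions moved from $t$ to $e$ during the pass, and let $b_e=\min_l\sum_{t\ni e}\nu_{t,e}(l)\geq0$. Then
\begin{equation}\label{eq:split}
F_t^k(x)-a_t=h_t^{k+1}(x)+\sum_{e\in t}\nu_{t,e}(x_e),\qquad
h_e^{k+1}(l)+b_e=\sum_{t\ni e}\nu_{t,e}(l).
\end{equation}
Summing the first identity over $t$ at $x=0$ and using~\eqref{eq:sum} at $y=0$ gives $\Gamma_k=\sum_ta_t+\sum_eb_e$. This proves (i). Inserting $\nu_{t,e}\leq h_e^{k+1}+b_e$ into the first identity proves (ii).

Before the first, second and third update, the slack of $t'$ is at least $1$, $\frac23$ and $\frac13$ times $F^k_{t'}-a_{t'}$, respectively. These updates visit all three edges, with weights $\frac13$, $\frac12$ and $1$. Thus
\[
\min_{x'_e=l}F^k_{t'}(x')-a_{t'}\leq3\nu_{t',e}(l)\leq3h_e^{k+1}(l)+3b_e .
\]
Taking $l=x_e$ and using $h_e^{k+1}(x_e)\leq\Delta F_t^{k+1}(x)$ proves (iii).
\end{proof}

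\begin{lemma}\label{lem:shrink}
Let $|E[U]|\leq n$ and $\Theta_k=\sum_{j=0}^{n+2}\beta^{j+1}\Gamma_{k+j}$. There are non-empty sets $\xi_e\subseteq\OO_e^{\Theta_k}(\lambda^k)$ for $e\in E[U]$ and $\xi_t\subseteq\OO_t^{\Theta_k}(\lambda^k)$ for $t\subseteq E[U]$ such that $\Pi_e(\xi_t)=\xi_e$ whenever $e\in t\subseteq E[U]$.
\end{lemma}
\begin{proof}
For $0\leq j\leq n+2$ and all $t\in T$, $e\in E$, define
\[
\theta_j=3\sum_{i=j}^{n+2}\beta^{i-j}\Gamma_{k+i},\qquad
X_t^j=\{x\in\M:F_t^{k+j}(x)\leq\theta_j\},\qquad
Y_e^j=\bigcap_{t\ni e}\Pi_e(X_t^j).
\]
Each $X_t^j$ is non-empty by Lemma~\ref{lem:pass}(i). For $j\leq n+1$ we have $\theta_j=\beta\theta_{j+1}+3\Gamma_{k+j}$. So (ii) gives $X_t^{j+1}\subseteq X_t^j$, and (iii) gives $\Pi_e(X_t^{j+1})\subseteq Y_e^j$ for $e\in t$. Consequently
\[
\{0,1\}\supseteq Y_e^0\supseteq\dots\supseteq Y_e^{n+1}\neq\varnothing .
\]
For each edge, at most one of the $n+1$ inclusions between the sets $Y_e^j$ is strict. Hence some $j\leq n$ has $Y_e^j=Y_e^{j+1}$ for all $e\in E[U]$. For these edges and $t\ni e$,
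\[
\Pi_e(X_t^{j+1})\subseteq Y_e^j=Y_e^{j+1}\subseteq\Pi_e(X_t^{j+1}).
\]
Take $\xi_e=Y_e^j$ and $\xi_t=X_t^{j+1}$. Every $x\in X_t^{j+1}\subseteq X_t^0$ satisfies $h_t^k(x)\leq\theta_0$ and $h_e^k(x_e)\leq\Delta\theta_0=\Theta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rama}]
Since $o\in P$, we have $\sum_k\Gamma_k\leq\la c,o\ra-\LB(0)=C/2$. For any fixed $n$ this gives
\begin{equation}\label{eq:Theta}
\sum_k\Theta_k\leq\beta^{n+4}C/2 .
\end{equation}
With $U=V$ and $n=m$, Lemma~\ref{lem:shrink} shows $\tol(\lambda^k)\leq\Theta_k$, and (a) follows.

For (b), note that $[\frac13,\frac23]^3\subseteq\conv\M$. Thus $h_t(o_t)\geq\|c_t^\lambda\|_1/6$, and also $h_e(\frac12)=|c_e^\lambda|/2$. By~\eqref{eq:sum} at $y=o$ and $\LB(\lambda^k)\geq\LB(0)$,
\[
\sum_e|c_e^{\lambda^k}|+\sum_t\|c_t^{\lambda^k}\|_1\leq3C .
\]
Fix $k$. Let $U$ contain the vertices of all edges and triangles whose term in this sum exceeds $\eps$. Then $|U|\leq9\kappa$, so $|E[U]|\leq n:=\min\{m,\lfloor41\kappa^2\rfloor\}$. In every subproblem not contained in $E[U]$, all local solutions are $\eps$-optimal.

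Suppose $\Theta_k\leq\eps$. Extend the sets of Lemma~\ref{lem:shrink} by $\xi_e=\{0,1\}$ on the remaining edges, and by $\xi_t=\M\cap\prod_{e\in t}\xi_e$ on the remaining triangles. Such a triangle has at most one restricted coordinate, and fixing one coordinate in $\M$ leaves both values possible in each other coordinate. So the extension is arc-consistent and $\tol(\lambda^k)\leq\eps$. By~\eqref{eq:Theta}, at most $\beta^{n+4}\kappa/2$ indices have $\Theta_k>\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On $\R^E$ we use $\la y,y'\ra_d=\sum_ed_ey_ey'_e$ and its norm $\|\cdot\|_d$. We first study one stage, with center $z$ and step size $\tau$. Put
\[
L(y,s)=\la c-A^\top s,y\ra+\frac{\|y-z\|_d^2}{2\tau},\qquad
D(s)=\min_{y\in[0,1]^E}L(y,s).
\]
The unique minimizer is $y(s)$ from~\eqref{eq:y}. Let $p$ minimize $L(\cdot,0)$ over $P$, and let $g=(z-p)/\tau$. The optimality condition for $p$ is
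\begin{equation}\label{eq:opt}
\la c,y-p\ra\geq\la g,y-p\ra_d\qquad\text{for all }y\in P .
\end{equation}
All entries of $Ao$ equal $\frac12$, so $o$ is a Slater point. Hence $\max_{s\geq0}D(s)$ is attained and equals $L(p,0)$. For $s\geq0$ define
\[
\delta(s)=L(p,0)-D(s),\qquad w(s)=\frac{z-y(s)}{\tau},\qquad r(s)_e=(c-A^\top s)_e-d_ew(s)_e .
\]

\begin{lemma}\label{lem:gap}
Let $s\geq0$, and write $y,w,r,\delta$ for the values at $s$. Then
\begin{gather}
\delta=\la s,Ap\ra+\sum_{r_e>0}r_ep_e+\sum_{r_e<0}|r_e|(1-p_e)+\frac{\|p-y\|_d^2}{2\tau},\label{eq:gap}\\
\|r\|_1+\|s\|_1\leq C+2\|w\|_d\|p-o\|_d+2\delta .\label{eq:mass}
\end{gather}
All terms on the right of~\eqref{eq:gap} are non-negative.
\end{lemma}
\begin{proof}
The vector $r$ is the gradient of $L(\cdot,s)$ at its minimizer $y$ over the cube. So $y_e=0$ if $r_e>0$, and $y_e=1$ if $r_e<0$. Expanding the quadratic around $y$ gives
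\[
L(p,0)-\la s,Ap\ra=L(p,s)=D(s)+\la r,p-y\ra+\frac{\|p-y\|_d^2}{2\tau},
\]
which is~\eqref{eq:gap}. The terms are non-negative because $p\in P$. Next, $\la r,o-y\ra=\frac12\|r\|_1$ and $\la s,Ao\ra=\frac12\|s\|_1$. Therefore
\begin{align*}
\tfrac12(\|r\|_1+\|s\|_1)&=\la r+A^\top s,o-p\ra+\la r,p-y\ra+\la s,Ap\ra\\
&\leq\la c,o-p\ra-\la w,o-p\ra_d+\delta .
\end{align*}
Since $\la c,o-p\ra\leq C/2$, we obtain~\eqref{eq:mass}.
\end{proof}

The next lemma is the standard estimate for the accelerated method~\cite{auslender,tseng}. We include the proof to fix the constants.

\begin{lemma}\label{lem:acc}
Let a stage start at $s^{\rm in}\geq0$ and end at $s^{\rm out}$, and let $s^*\geq0$ satisfy $\delta(s^*)=0$. Then $s^{\rm out}\geq0$,
\[
\delta(s^{\rm out})\leq\frac{8\tau\|s^{\rm in}-s^*\|_2^2}{(K+1)^2},\qquad
\|s^{\rm out}-s^*\|_2\leq\|s^{\rm in}-s^*\|_2 .
\]
\end{lemma}
\begin{proof}
The eigenvalues of $B$ are $1,-2,-2$, so $\|Ay\|_2\leq2\|y\|_d$. By duality, $\sum_e(A^\top s)_e^2/d_e\leq4\|s\|_2^2$. Clipping is $1$-Lipschitz, hence $\|y(s)-y(s')\|_d\leq2\tau\|s-s'\|_2$. The convex function $\delta$ therefore has the $4\tau$-Lipschitz gradient $Ay(s)$.

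Let pass $k$ take $(s,v)$ to $(s',v')$. Let $\Lambda\leq\delta$ be the linearization of $\delta$ at $u=(1-\alpha)s+\alpha v$. Then $s'-u=\alpha(v'-v)$, and $v'$ minimizes $\Lambda(x)+2\tau\alpha\|x-v\|_2^2$ over $x\geq0$. Using smoothness of $\delta$ and then strong convexity of this last objective,
\begin{align*}
\delta(s')&\leq(1-\alpha)\Lambda(s)+\alpha\big(\Lambda(v')+2\tau\alpha\|v'-v\|_2^2\big)\\
&\leq(1-\alpha)\delta(s)+\alpha\Lambda(s^*)+2\tau\alpha^2\big(\|v-s^*\|_2^2-\|v'-s^*\|_2^2\big).
\end{align*}
Here $\Lambda(s^*)\leq0$. Divide by $\alpha^2$. The factor $(1-\alpha)/\alpha^2=(k^2-1)/4$ is at most $k^2/4$ and vanishes for $k=1$. Induction on $k$ gives
\[
\tfrac14(k+1)^2\delta(s')+2\tau\|v'-s^*\|_2^2\leq2\tau\|s^{\rm in}-s^*\|_2^2 .
\]
This bounds $\delta(s^{\rm out})$. The other claims hold because $s^{\rm out}$ is a convex combination of the vectors $v'$.
\end{proof}

Now fix a round, and put $\eta=\rho/\sqrt{8N}$. Stage $j$ has center $z_{j-1}$, step size $\tau_j=2^{1-j}\tau_1$, and exact quantities $p_j,g_j$. It ends with multipliers $s_j$. We write $z_j,w_j,r_j,\delta_j$ for the values of $y,w,r,\delta$ at $s_j$ in this stage.

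\begin{lemma}\label{lem:round}
If the round starts at $s_0\geq0$ with $\|s_0\|_1\leq11C$, then for $j=1,\dots,N$:
\begin{enumerate}
\item[(i)] $\|g_j\|_d^2\leq\rho^2/2+4(j-1)\eta^2\leq\rho^2$,
\item[(ii)] $\delta_j\leq\tau_j\eta^2/2$, \ $\|z_j-p_j\|_d\leq\tau_j\eta$ \ and \ $\|w_j\|_d\leq3\rho/2$,
\item[(iii)] $\|r_j\|_1+\|s_j\|_1\leq11C$.
\end{enumerate}
In particular, the hypothesis holds in every round.
\end{lemma}
\begin{proof}
We use induction on $j$.

(i) Let $j=1$, so that $\tau_1g_1=o-p_1$. If $\tau_1=C/\rho^2$, the claim follows from~\eqref{eq:opt} at $y=o$, which gives $\tau_1\|g_1\|_d^2\leq C/2$. Otherwise $\tau_1=m/\rho$. Then $d_e\leq m$ gives $\|o-p_1\|_d\leq m/2$, so $\|g_1\|_d\leq\rho/2$.

Let $j>1$. Add~\eqref{eq:opt} for stage $j-1$ at $y=p_j$ to~\eqref{eq:opt} for stage $j$ at $y=p_{j-1}$. This yields $\la g_j-g_{j-1},p_j-p_{j-1}\ra_d\geq0$. We have
\[
p_j-p_{j-1}=\tau_j(a-g_j),\qquad\text{where } a=(z_{j-1}-p_{j-1})/\tau_j ,
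\]
and $\|a\|_d\leq2\eta$ by (ii) for $j-1$. Hence
\begin{align*}
\|g_j\|_d^2-\|g_{j-1}\|_d^2+\|g_j-g_{j-1}\|_d^2&=2\la g_j-g_{j-1},g_j\ra_d\\
&\leq2\la g_j-g_{j-1},a\ra_d\leq\|g_j-g_{j-1}\|_d^2+4\eta^2 .
\end{align*}
So $\|g_j\|_d^2\leq\|g_{j-1}\|_d^2+4\eta^2$, as required.

(ii) By (i) and the induction hypothesis,
\[
\|p_j-o\|_d\leq\sum_{j'<j}\tau_{j'}\|w_{j'}\|_d+\tau_j\|g_j\|_d\leq3\tau_1\rho\leq3C/\rho .
\]
Let $s^*\geq0$ have $\delta(s^*)=0$ in stage $j$. By~\eqref{eq:gap}, $y(s^*)=p_j$, so $w(s^*)=g_j$. Then~\eqref{eq:mass} gives $\|s^*\|_1\leq7C$. As $s_{j-1}$ and $s^*$ are non-negative, $\|s_{j-1}-s^*\|_2^2\leq(11^2+7^2)C^2=170C^2$. Lemma~\ref{lem:acc} yields
\[
\delta_j\leq\frac{1360\,\tau_j\rho^2}{150^2N}\leq\frac{\tau_j\rho^2}{16N}=\frac{\tau_j\eta^2}{2}.
\]
Now~\eqref{eq:gap} gives $\|z_j-p_j\|_d\leq\tau_j\eta$, and therefore $\|w_j\|_d\leq\|g_j\|_d+\eta\leq3\rho/2$.

(iii) By~\eqref{eq:mass}, $\|r_j\|_1+\|s_j\|_1\leq C+9C+\tau_1\eta^2\leq11C$.

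The last assertion follows from (iii), since the first round starts at $s=0$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $s=s_N$ and $r=r_N$. There is a $y\in P$ such that $(Ay)_{t,e}=0$ if $s_{t,e}>\rho$, \ $y_e=0$ if $r_e>\rho$, \ and $y_e=1$ if $r_e<-\rho$.
\end{lemma}
\begin{proof}
We need a zero in $P$ of the affine function
\[
\sigma(y)=\sum_{s_{t,e}>\rho}(Ay)_{t,e}+\sum_{r_e>\rho}y_e+\sum_{r_e<-\rho}(1-y_e),
\]
which has integer coefficients. Since $\rho\leq C$, we have $\tau_1\rho\leq N$. By~\eqref{eq:gap} and Lemma~\ref{lem:round}(ii),
\[
\sigma(p_N)\leq\frac{\delta_N}{\rho}\leq\frac{2^{-N}\tau_1\rho}{8N}<2^{-N}.
\]
By Lemma~\ref{lem:round}(iii), $\sigma$ has at most $11C/\rho$ summands. If there are none, take $y=o$. Otherwise let $U$ contain the vertices of the edges and triangles occurring in them. Then $|U|\leq33C/\rho$, so $|E[U]|\leq\min\{m,|U|^2/2\}\leq N$.

Let $P_U\subseteq[0,1]^{E[U]}$ be defined by the inequalities of the triangles of $T$ contained in $E[U]$. The function $\sigma$ depends only on these coordinates and is non-negative on $P_U$. As $P_U$ contains the restriction of $p_N$, it has a vertex $y$ with $0\leq\sigma(y)<2^{-N}$.

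This vertex solves a nonsingular integer system with at most $N$ rows, each of Euclidean norm at most $\sqrt3$. By Hadamard's inequality, the absolute value $q$ of the determinant is at most $3^{N/2}\leq2^N$. By Cramer's rule, $q\sigma(y)$ is an integer. Hence $\sigma(y)=0$.

Extend $y$ by $\frac12$ outside $E[U]$. Each remaining triangle has values $(x,\frac12,\frac12)$ with $x\in[0,1]$, which satisfy its inequalities. So $y\in P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\lambda=\lambda^{(i)}$, let $s,r,w$ be the values at the end of round $i$, and take $y$ from Lemma~\ref{lem:exact}. Since $B$ is symmetric,
\[
c_e^\lambda=r_e,\qquad c_t^\lambda=Bs_t+w_t .
\]
If $|r_e|\leq\rho$, both labels of $e$ have slack at most $\rho$. Otherwise $y_e$ is the optimal label of $e$.

Write $y_t$ as a convex combination of elements of $\M$, and let $x$ have positive weight in it. Since $B$ maps $\M$ to non-negative vectors, $(Bx)_e=0$ whenever $s_{t,e}>\rho$. Thus
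\[
\la s_t,Bx\ra\leq\rho\sum_{e\in t}(Bx)_e=\rho\|x\|_1\leq3\rho .
\]
Every $x'\in\M$ has $\la s_t,Bx'\ra\geq0$, so
\[
\la c_t^\lambda,x-x'\ra\leq3\rho+\|w_t\|_1\leq3\rho+\sqrt3\,\|w\|_d\leq6\rho .
\]
Hence $\tol^*(\lambda)\leq6\rho$, and Lemma~\ref{lem:tol} completes (a).

(b) Round $i$ takes $N(K+1)=O(\min\{m,4^i\}^{3/2}\,2^i)$ passes. This expression at least doubles with $i$, so it also bounds rounds $0,\dots,i$ together. The first $i$ with $6\cdot2^{-i}C\leq\eps$ satisfies $2^i<12\kappa$.

(c) For $c'\in\R^E$, let $S(c')$ be the set of maximizers of $\sum_e\min\{0,(c'-A^\top s)_e\}$ over $s\geq0$. This problem is the LP dual of $\min_{y\in P}\la c',y\ra$. It can be written as
\[
\max\Big\{\sum_eq_e:\ q\leq0,\ q+A^\top s\leq c',\ s\geq0\Big\},
\]
where $c'$ occurs only on the right-hand side.

We use the sensitivity theorem of~\cite{cook}, see also~\cite[Theorem~10.5]{schrijver}. For every matrix $Q$ there is a constant $H$ with the following property. If $\max\{\la f,x\ra:Qx\leq b\}$ is finite for both $b=b'$ and $b=b''$, then each optimal solution for $b'$ is within Euclidean distance $H\|b'-b''\|_\infty$ of an optimal solution for $b''$. Let $H$ be this constant for our LP.

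Let $s^{(i)}$ be the value of $s$ after round $i$. This sequence is bounded by Lemma~\ref{lem:round}, so it has a limit point $\bar s\geq0$. Put $\bar\lambda_t=-B\bar s_t$. The vectors $w$ tend to zero, so (a), Lemma~\ref{lem:tol} and continuity of $\LB$ give $\LB(\bar\lambda)=\OPT$. The triangle terms of $\LB(\bar\lambda)$ vanish, hence $\bar s\in S(c)$.

Consider stage $j$ of any round, and put $c'_e=c_e-d_e(g_j)_e$. Then $\|c-c'\|_\infty\leq\Delta\rho$, so some $s^*\in S(c')$ has $\|s^*-\bar s\|_2\leq H\Delta\rho$. By~\eqref{eq:opt}, $p_j$ minimizes $\la c',\cdot\ra$ over $P$. Complementary slackness shows that $\la s^*,Ap_j\ra=0$ and that $p_j$ minimizes $\la c'-A^\top s^*,\cdot\ra$ over the cube. The vector $c'-A^\top s^*$ is the gradient of $L(\cdot,s^*)$ at $p_j$. Thus $D(s^*)=L(p_j,s^*)=L(p_j,0)$, that is, $\delta(s^*)=0$. Lemma~\ref{lem:acc} and the triangle inequality give
\[
\|s_j-\bar s\|_2\leq\|s_{j-1}-\bar s\|_2+2H\Delta\rho .
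\]
A round has at most $m$ stages, so for all $i'\geq i$
\[
\|s^{(i')}-\bar s\|_2\leq\|s^{(i)}-\bar s\|_2+2H\Delta m\,2^{-i}C .
\]
The right side tends to zero along a subsequence of indices $i$. Therefore $s^{(i)}\to\bar s$ and $\lambda^{(i)}\to\bar\lambda$.
\end{proof}

\subsection{Proofs for the Hard Instances}

Both proofs use one observation: if $\xi$ is arc-consistent and two edges of a triangle have $\xi_e=\{0\}$, then so does the third.

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Let $n=2\ell$. Take a path $u_0,\dots,u_n$ with edges of cost $1$, and a further vertex $v$ with spokes $f_i=vu_i$. Give $f_0$ cost $1$, $f_n$ cost $-1$ and the other spokes cost $0$. The triangles are $t_i=(f_{i-1},f_i,u_{i-1}u_i)$ for $1\leq i\leq n$. Their edges are listed in the order $ij,ik,jk$ of Algorithm~\ref{alg:rama}, as results from the vertex order $v<u_0<\dots<u_n$.

The min-marginal of a coordinate is its cost plus $\psi(a,b)$, where $a,b$ are the other two costs and
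\[
\psi(a,b)=\min\{a,b,a+b\}-\min\{0,a+b\}.
\]
For $a,b\geq0$ we have $\psi(a,b)=\min\{a,b\}$ and $\psi(a,-b)=-\min\{a,b\}$. Let $a,b\in[0,1]$, and put $a'=(2a+b)/3$, $b'=(a+2b)/3$ and $\gamma=\min\{a',b'\}$. The six updates act on the triangle cost $(a,-b,1)$ as follows:
\begin{multline*}
(a,-b,1)\to(a',-b,1)\to(a',-b',1)\to(a',-b',\gamma)\\
\to\big(\tfrac{a'+\gamma}2,-b',\gamma\big)\to\big(\tfrac{a'+\gamma}2,-\gamma,\gamma\big)\to(\gamma,-\gamma,\gamma).
\end{multline*}
By induction, $t_i$ has cost $\gamma_i^k(1,-1,1)$ after $k$ passes, with $\gamma^k_i\in[0,1]$ and $\gamma^0_i=0$. Indeed, the edge loop turns this cost into $(q^k_{i-1},-q^k_i,1)$, where $q_0^k=q_n^k=1$ and $q^k_i=(\gamma^k_i+\gamma^k_{i+1})/2$ for $0<i<n$. The triangle loop then gives
\[
\gamma_i^{k+1}=\tfrac13\min\{2q^k_{i-1}+q^k_i,\ q^k_{i-1}+2q^k_i\}.
\]
The recursion preserves the symmetry $\gamma_i^k=\gamma^k_{n+1-i}$.

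Let $\zeta=2^{-\ell}/3$. We claim that $q_i^k\leq2^{-i}+k\zeta$ for $0\leq i\leq\ell$. This holds for $k=0$. If it holds for $k$, then
\[
\gamma_i^{k+1}\leq\tfrac43\,2^{-i}+k\zeta\qquad(1\leq i\leq\ell).
\]
Averaging gives $q_i^{k+1}\leq2^{-i}+k\zeta$ for $0<i<\ell$. By symmetry, $q_\ell^{k+1}=\gamma_\ell^{k+1}\leq2^{-\ell}+(k+1)\zeta$. The claim follows.

For $k\leq2^{\ell-1}$ we conclude that all $\gamma_i^k\leq\frac23+\frac16=\frac56$. So $f_0$ and all path edges have reparametrized cost at least $\frac16$, and $f_n$ has reparametrized cost at most $-\frac16$. At a tolerance below $\frac16$, the observation forces $\xi_{f_i}=\{0\}$ for all $i$, whereas $\xi_{f_n}=\{1\}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take three disjoint paths $u_0^a,\dots,u_n^a$ with edges of cost $1$, where superscripts are read modulo $3$. For $0\leq i\leq n$, add the three edges $e_i^a=u_i^{a+1}u_i^{a+2}$ and put their triangle into $T$. For $i<n$ and $a\in\{i+1,i+2\}$, the edges $e_i^a$, $e_{i+1}^a$ and two path edges form a quadrilateral. Add one of its diagonals and put the two resulting triangles into $T$. Give $e_0^0$ and $e_0^1$ cost $1$, give $e_n^{n+2}$ cost $-1$, and give all other new edges cost $0$. Then $m=\Theta(n)$ and $\LB(0)=-1$.

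At $\lambda=0$ and a tolerance below $1$, the observation forces $\xi_{e_i^a}=\{0\}$ for all $a$, successively for $i=0,\dots,n$. This contradicts $\xi_{e_n^{n+2}}=\{1\}$. At tolerance $1$ all local solutions are allowed. So $\tol(0)=1$.

Let $\Phi_1=\Phi_2=1$ and $\Phi_{j+2}=\Phi_{j+1}+\Phi_j$. Set $y=0$ on the paths and
\[
y_{e_i^{i+b}}=\Phi_{i+b+1}/\Phi_{n+3}\qquad(b=0,1,2).
\]
In each triangulated quadrilateral, $e_i^a$ and $e_{i+1}^a$ receive the same value, which we also give to the diagonal. In every triangle of $T$ the largest value is then the sum of the other two, so $y\in P$. Hence $\OPT\leq-1+2/\Phi_{n+3}=\LB(0)+2^{-\Omega(m)}$.
\end{proof}

\end{document}
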